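\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Nonparametric Learning of Episodes in Point Processes with a Memoryless Inactive State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Human activity is often described as a sequence of episodes separated by inactive periods, with unrecorded boundaries. We ask whether the episodes can be learned with no model for what happens inside them. We assume that inactive periods end at an unknown hazard with a period of one day, and that each episode is drawn independently of the past from a distribution that may depend on the time of day. Sizes, marks and gap times within an episode may be arbitrarily dependent. Let $\Lambda$ be the cumulative hazard over a day. For episodes of finite mean length, the model is identified when the pauses inside episodes have tail $o(e^{-\Lambda x})$, and identification fails everywhere when $o$ is relaxed to $O$. If the episode length has an exponential moment of order $\rho>\Lambda$, the mean of every bounded feature of an episode can be estimated from one record of $T$ days at the rate $T^{-(\rho-\Lambda)/(2\rho-\Lambda)}$, up to logarithms and without knowing $\rho$ or $\Lambda$. The exponent is locally minimax for every feature that distinguishes one episode from two consecutive ones. If the pauses have a known bound and the length has some exponential moment, the rate is $T^{-1/2}$, however large the fraction of hidden boundaries.
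\end{abstract}

\noindent{Keywords: clustered point processes; decompounding; identifiability; minimax rate; non-overlapping clusters; session timeouts.}

\section{Introduction}

Logs of posts, e-mails and page visits record when a person acts. They seldom record when the person begins or ends a period of engagement, although questions about how long users stay and what they do before leaving concern exactly these periods. Zhang et al.\ (2018) call them \textit{episodes}. In their model an inactive user starts an episode at a hazard that follows the daily cycle, and the episode consists of Poisson-sized segments with exponential gap times. Other parametric descriptions of active and inactive states are given by Malmgren et al.\ (2008) and Wu et al.\ (2019). Since the boundaries are latent, it is not clear how much of a fitted episode comes from the data and how much from the parametric form.

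Two alternatives are available. The first is to cut the record at each gap longer than a timeout. Halfaker et al.\ (2015) recommend about an hour, while Meiss et al.\ (2009) find that the resulting statistics depend strongly on the timeout and that their data single out no value. The second is the nonparametric theory of hidden Markov models (Gassiat et al., 2016; Alexandrovich et al., 2016). It requires finitely many hidden states and conditionally independent observations, so it does not cover an episode with self-excitation or other internal memory.

In this article we keep the inactive state of Zhang et al.\ (2018) and leave the episode unspecified, apart from tail conditions. The episode may also depend on the time of day, an extension raised in their discussion. We first find the tail condition on the pauses inside episodes at which identification is lost. Under an exponential moment of order $\rho$ exceeding the daily cumulative hazard $\Lambda$, we then determine the minimax exponent for estimating the episode distribution, and attain it with a data-driven timeout. No smoothness is assumed. The exponent is the one found by Hall and Welsh (1984) for the tail parameters of a univariate distribution. In this sense, the internal structure of the episodes is no harder to learn than the tail of a single gap time.

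Several ingredients have precedents. Identification of a mixture component from a region where it dominates is used by Blanchard et al.\ (2010) and Jochmans et al.\ (2017). Inversion of a compound distribution by an alternating series is studied for real-valued summands by Buchmann and Gr\"ubel (2003) and Hansen and Pitts (2006), which are the closest statistical results we know. Our inversion formula is a form of the relation between moments and Boolean cumulants (Speicher and Woroudi, 1997), and the use of high-order $U$-statistics for nonlinear functionals follows Robins et al.\ (2008). To these we add two cancellations. One removes the bias at both ends of an episode for the variance cost of a single long gap. The other shows that an unbiased estimate of the alternating series is stable even when its terms are exponentially large.

Section 2 explains what goes wrong with timeouts, and Section 3 defines the model. Section 4 constructs the estimator, Section 5 states the results, and Section 6 discusses their limits. All proofs are in the supplementary material.

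\section{Episode recovery using timeouts}

Suppose for now that the hazard is a constant $\lambda$, that the episodes are identically distributed, and that no gap inside an episode exceeds $B$. The timeout $B$ detects each boundary with probability $p=e^{-\lambda B}$, so it merges a geometric number of episodes into one \textit{session}. If $q$ and $q_B$ are the generating functions of the episode size and the session size, then
\begin{equation}\label{toy}
q_B=\frac{pq}{1-(1-p)q},\qquad q=\frac1p\sum_{h\ge1}\Big(-\frac{1-p}{p}\Big)^{h-1}q_B^{\,h},
\end{equation}
as formal power series. Session statistics are therefore biased, and the second formula suggests a correction.

There are three difficulties in using it. First, the terms grow exponentially when $p<1/2$. In the related problem of recovering a distribution from erased binary strings, the parametric rate is lost at this very threshold (Polyanskiy et al., 2017). Second, a general feature of an episode is not additive under merging, so there is no generating function to invert. Third, when gaps inside episodes are unbounded, a long gap need not be a boundary. The timeout must then grow with the record, and $p$ tends to zero.

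\section{Model formulation}

Time is measured in days. A \textit{pattern} $\omega$ is a nonempty finite set of distinct event times, with marks in a standard Borel space. Write $s(\omega)$ and $t(\omega)$ for its first and last times, and $\ell(\omega)=t(\omega)-s(\omega)$ for its length. A function or measure on patterns is \textit{periodic} if it is invariant under a shift by one day. For periodic $\mu$ and $f$, put
\[
\mu(f)=\int_{0\le s(\omega)<1}f(\omega)\,\mu(\dd\omega),\qquad \|\mu\|=|\mu|(1).
\]

An inactive user starts an episode at hazard $\lambda(s)$, where $\lambda\ge0$ has period one. Let $\Lambda(u,v)=\int_u^v\lambda$ and $\Lambda=\Lambda(0,1)\in(0,\infty)$. An episode starting at $s$ is drawn from a distribution $Q_s$ on patterns with first time $s$, independently of the past, and $Q_{s+1}$ is the shift of $Q_s$. The user becomes inactive again at its last event. The parameter is the periodic measure
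\[
z(\dd\omega)=\lambda(s)\,\dd s\,Q_s(\dd\omega),
\]
and we always assume $z(\ell)<\infty$. Thus $z(1)=\Lambda$, and $z(f)/\Lambda$ is the mean of a feature $f$ of an episode, averaged over starting times with weight $\lambda$. We observe only event times and marks.

The process can be built from a Poisson process of \textit{candidates} with intensity $z$, by accepting each candidate that starts while the user is inactive. Call $u$ \textit{clear} if no candidate has $s(\omega)\le u<t(\omega)$. This has probability at least $e^{-\Lambda-z(\ell)}$, so by ergodicity there are clear integers arbitrarily far in the past. The user is inactive at clear times, and the construction therefore defines a unique process on $\mathbb R$. We observe this steady-state process on $[0,T]$. Let $\pi(u)\ge e^{-\Lambda-z(\ell)}$ be the probability of being inactive at $u$. When $\pi$ multiplies a measure, it is evaluated at $s(\omega)$.

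A gap between consecutive events is a \textit{pause} if both belong to the same episode, and is \textit{inactive} otherwise. Define
\[
\gamma(x)=z(\text{number of gaps of $\omega$ longer than }x),
\]
which bounds the daily rate of pauses longer than $x$. For estimation we use the class
\[
\mathcal C=\mathcal C(\Lambda_-,\Lambda_+,\rho,M)=\{z:\ \Lambda_-\le\Lambda\le\Lambda_+,\ z(e^{\rho\ell})\le M\},
\]
where all four constants are positive. The model of Zhang et al.\ (2018) belongs to such a class for every $\rho$ below both of their offspring rates.

\section{Estimation}

\subsection{An inversion formula}

Fix integers $1\le B\le D$, and let $p=e^{-\Lambda B}$ and
\[
k(t,s)=e^{-\Lambda(t,s)}I(0<s-t\le B).
\]
For periodic measures $\mu$ and $\mu'$, let $\mu k\mu'$ be the image of $\mu(\dd\omega)k(t(\omega),s(\omega'))\mu'(\dd\omega')$ under $(\omega,\omega')\mapsto\omega\cup\omega'$. This operation is associative. Since $\sum_{d\in\mathbb Z}k(t,s+d)\le(1-e^{-\Lambda})^{-1}$,
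\begin{equation}\label{norm}
\|\mu k\mu'\|\le(1-e^{-\Lambda})^{-1}\|\mu\|\,\|\mu'\|.
\end{equation}
Let $z_B$ be the restriction of $z$ to patterns with no gap longer than $B$. Chains of consecutive episodes are described by $r=\sum_{N\ge1}z_B(kz_B)^{N-1}$, whose restriction to $\{\ell\le D\}$ we denote by $r_D$. For bounded periodic $g$ vanishing on $\{\ell>D\}$, the analogue of \eqref{toy} is
\begin{equation}\label{inv}
z_B(g)=\sum_{h\ge1}(-1)^{h-1}\big[r_D(kr_D)^{h-1}\big](g).
\end{equation}

\subsection{Combining timeouts}

We next relate $k$ and $r_D$ to observable quantities. The probability $V(u,v)$ that $(u,v]$ contains no event satisfies
\begin{equation}\label{void}
0\le V(u,v)-\pi(u)e^{-\Lambda(u,v)}\le\sum_{i\ge0}\gamma(v-u+i).
\end{equation}
A \textit{run} is a pattern of consecutive observed events with length at most $D$ and no internal gap longer than $B$. It need not be maximal. For integers $a,b\ge1$, let $J_{ab}$ be the intensity measure of runs preceded by a gap longer than $a$ and followed by a gap longer than $b$. Then
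\begin{equation}\label{four}
e^{\Lambda(a+b)}J_{ab}=\pi r_D+e^{\Lambda a}F_a+e^{\Lambda b}G_b+e^{\Lambda(a+b)}H_{ab}.
\end{equation}
Here $F_a$ is the intensity of runs preceded by a pause longer than $a$ and followed by an inactive gap. Likewise, $G_b$ is the intensity of runs preceded by an inactive gap and followed by a pause longer than $b$, and $H_{ab}$ requires both pauses. Formulas \eqref{inv}--\eqref{four} are proved in Section A.1.

If pauses never exceed $B$, then
\begin{equation}\label{plain}
S=e^{2\Lambda B}J_{BB}
\end{equation}
equals $\pi r_D$. When $B$ has to grow, this choice is wasteful, because it needs two long gaps close together, an event with probability of order $p^2$ for fixed $D$. We use instead
\begin{equation}\label{stair}
S=e^{\Lambda(B+1)}\sum_{a+b=B+1}J_{ab}-e^{\Lambda B}\sum_{a+b=B}J_{ab},
\end{equation}
where $a,b\ge1$. Terms with small $a$ or $b$ are heavily biased. However, $F_a$ does not depend on $b$ and $G_b$ does not depend on $a$, so these biases telescope:
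\begin{equation}\label{tele}
S=\pi r_D+e^{\Lambda B}(F_B+G_B)+e^{\Lambda(B+1)}\sum_{a+b=B+1}H_{ab}-e^{\Lambda B}\sum_{a+b=B}H_{ab}.
\end{equation}
The events used in \eqref{stair} have probability of order $p$.

\subsection{The estimator}

Let $D=\lceil\log^2T\rceil$, $m=\lceil\log^3T\rceil$ and $n=\lfloor T/(4m)\rfloor$. We use the blocks of days
\[
I_i=\{(2i-1)n,\ldots,2in-1\},\quad 1\le i\le m,\qquad I_0=\{(2m+1)n,\ldots,(3m+1)n-1\}.
\]
Let $\hat V(u,v)$ be the fraction of $d\in I_0$ for which $(d+u,d+v]$ contains no event. Set
\[
\hat\Lambda(0,v)=\log\frac{\hat V(-B,0)}{\hat V(-B,v)},\qquad \hat\Lambda=\hat\Lambda(0,1),\qquad \hat\pi(s)=e^{\hat\Lambda B}\hat V(s-B,s),
\]
for $v\in[0,1]$ and $s\in[0,1)$. Extend $\hat\pi$ periodically, put $\hat\Lambda(0,v+1)=\hat\Lambda(0,v)+\hat\Lambda$, and define $\hat\Lambda(u,v)$ by differences. Substitution in $k$ gives $\hat k$.

For $1\le i\le m$, estimate $J_{ab}$ by placing mass $1/n$ at every integer shift of each qualifying run that starts on a day in $I_i$. Substituting these estimates and $\hat\Lambda$ in \eqref{stair} or \eqref{plain} gives $\hat S_i$. Put $\hat r_i=\hat S_i/\hat\pi$ and $f_D=fI(\ell\le D)$. The estimator is
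\begin{equation}\label{est}
\hat z_B(f)=\sum_{h=1}^m(-1)^{h-1}\mathop{\rm Avg}_{i_1,\ldots,i_h}\big[\hat r_{i_1}\hat k\,\hat r_{i_2}\cdots\hat k\,\hat r_{i_h}\big](f_D),
\end{equation}
where the average is over ordered tuples of distinct indices in $\{1,\ldots,m\}$. It is set to zero if $\hat V(-B,1)=0$. In words, we join runs from different parts of the record, keeping their times of day, and combine the features of the joined patterns by inclusion and exclusion.

\section{Theoretical properties}

We begin with identification. Let $z^{(2)}=zk_\infty z$, where $k_\infty(t,s)=e^{-\Lambda(t,s)}I(s>t)$. This is the model whose episodes are pairs of consecutive episodes of $z$.

\begin{theorem}\label{t1}
(a) Among models satisfying $\gamma(x)=o(e^{-\Lambda x})$ as $x\to\infty$, each with its own $\Lambda$, the law of the observed process determines $z$.

(b) For every $z$ with $\gamma(x)=O(e^{-\Lambda x})$, the model $z^{(2)}$ differs from $z$, has the same hazard and the same observed law, and also satisfies $\gamma(x)=O(e^{-\Lambda x})$.
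\end{theorem}

The proof is in Section A.2. Part (a) allows heavy-tailed episode sizes and lengths, subject to $z(\ell)<\infty$. It also identifies the conditional law of the boundaries given the events, since that law is determined by $z$.

From now on $f$ is a periodic measurable function with values in a separable Hilbert space and $\|f(\omega)\|\le1$. For example, taking $f(\omega)$ to be the unit vector indexed by the number of events gives the whole size distribution, and the feature map of a bounded kernel gives the kernel mean embedding of $z$. We use the metric $\mathsf d(x,y)=\min(1,\|x-y\|)$.

\begin{theorem}\label{t2}
(a) Suppose $\rho>\Lambda_+$ and use \eqref{stair}. There are $C$ and $T_0$, depending only on $\mathcal C$, such that for $T\ge T_0$, $z\in\mathcal C$ and $1\le B\le D$,
\[
E\,\mathsf d\big(\hat z_B(f),z(f)\big)\le C(\log T)^9\Big\{e^{-(\rho-\Lambda)B}+\big(e^{\Lambda B}/T\big)^{1/2}\Big\}.
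\]
(b) Let $\rho>0$ be arbitrary, fix $B$, and use \eqref{plain}. There are $C$ and $T_0$, depending only on $\mathcal C$ and $B$, such that for $T\ge T_0$ and every $z\in\mathcal C$ with $\gamma(B)=0$,
\[
E\,\mathsf d\big(\hat z_B(f),z(f)\big)\le CT^{-1/2}.
\]
\end{theorem}

The proof is in Sections A.3 and A.4. Part (b) holds for every $p>0$, so the divergence of \eqref{toy} at $p<1/2$ does not change the rate.

The best $B$ in part (a) depends on $\rho$ and $\Lambda$. Following Lepski (1990), let $\hat B$ be the smallest $B\in\{1,\ldots,D\}$ such that
\[
\mathsf d\big(\hat z_B(f),\hat z_{B'}(f)\big)\le\frac{(\log T)^{15}}{\{T\hat V(-B',0)\}^{1/2}}\quad\text{for all }B<B'\le D,
\]
where \eqref{stair} is used and $1/0=\infty$. This rule involves none of the constants in $\mathcal C$.

\begin{theorem}\label{t3}
Suppose $\rho>\Lambda_+$. There is $C$ such that, with probability tending to one uniformly over $z\in\mathcal C$,
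\[
\|\hat z_{\hat B}(f)-z(f)\|\le C(\log T)^{15}\,T^{-(\rho-\Lambda)/(2\rho-\Lambda)}.
\]
\end{theorem}

The exponent cannot be improved, even locally and with a known hazard.

\begin{theorem}\label{t4}
Let $z\in\mathcal C$ satisfy $\Lambda<\rho$ and $z(e^{\rho\ell})<M$, and suppose $z^{(2)}(f)\ne z(f)$. There are $c>0$ and models $z_T\in\mathcal C$, with the same hazard as $z$ and $\|z_T-z\|\to0$, such that for all large $T$ and every estimator $\tilde f$,
\[
\max_{z'\in\{z,z_T\}}P_{z'}\Big\{\|\tilde f-z'(f)\|\ge cT^{-(\rho-\Lambda)/(2\rho-\Lambda)}\Big\}\ge\frac14.
\]
\end{theorem}

The proofs are in Sections A.5 and A.6. The condition on $f$ always holds for the size distribution, because pairing doubles the smallest possible size. In the first simulation setting of Zhang et al.\ (2018), $\Lambda\approx0.58$ and any $\rho<10$ is admissible, so the exponent can be taken above $0.48$.

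\section{Discussion}

Under the stated tail conditions, the Poisson sizes and exponential pauses of the parametric model are not needed to learn the episodes. Two structural assumptions remain: the inactive hazard depends only on the time of day, and an episode is independent of the past given its starting time. Both are used in \eqref{four}.

Our results are asymptotic. We have not optimized the logarithms or studied finite-sample performance. Evaluating \eqref{est} directly for a general $f$ involves $\exp\{O(\log^4T)\}$ terms. If the constants of $\mathcal C$ are known, the proof of Theorem~\ref{t2} also applies with $D$ a large multiple of $\log T$ and $m$ a large multiple of $D$. For features of the start, end and size of an episode, \eqref{est} is then computable in time polynomial in $T$ and the number of events, by recursion over these three quantities and the set of blocks used.

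When $\lambda$ is not constant, the alternatives in Theorems~\ref{t1}(b) and \ref{t4} depend on the time of day. If episodes are known to be the same at all hours, the daily cycle may carry further information. Whether it can replace the tail condition remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \textit{Biometrika} 103, 423--434.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. \textit{Journal of Machine Learning Research} 11, 2973--3009.

Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \textit{Annals of Statistics} 31, 1054--1074.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \textit{Statistics and Computing} 26, 61--71.

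Halfaker, A. et al. (2015). User session identification based on strong regularities in inter-activity time. arXiv:1411.2878.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \textit{Annals of Statistics} 12, 1079--1084.

Hansen, M. B. and Pitts, S. M. (2006). Nonparametric inference from the M/G/1 workload. \textit{Bernoulli} 12, 737--759.

Jochmans, K., Henry, M. and Salani\'e, B. (2017). Inference on two-component mixtures under tail restrictions. \textit{Econometric Theory} 33, 610--635.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory of Probability and Its Applications} 35, 454--466.

Malmgren, R. D., Stouffer, D. B., Motter, A. E. and Amaral, L. A. N. (2008). A Poissonian explanation for heavy tails in e-mail communication. \textit{Proceedings of the National Academy of Sciences} 105, 18153--18158.

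Meiss, M. et al. (2009). What's in a session: tracking individual behavior on the web. arXiv:1003.5325.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \textit{Conference on Learning Theory}.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \textit{IMS Collections} 2, 335--421.

Speicher, R. and Woroudi, R. (1997). Boolean convolution. \textit{Fields Institute Communications} 12, 267--279.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. \textit{Probability Theory and Related Fields} 107, 467--492.

Wu, J. et al. (2019). Markov-modulated Hawkes processes for sporadic and bursty event occurrences. arXiv:1903.03223.

Zhang, J., Cai, B., Zhu, X., Wang, H., Xu, G. and Guan, Y. (2018). Learning human activity patterns using clustered point processes with active and inactive states. arXiv:1807.10853.

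\endgroup

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{A. Proofs of main results}

\subsection*{A.1. Proof of \eqref{inv}--\eqref{four}}

For \eqref{inv}, we may replace $r_D$ by $r$, since joining patterns cannot shorten them. Expand each $r$ into episodes. A chain of $N$ episodes that starts in $[0,1)$ and has length at most $D$ has ordered starting times in $[0,D+1)$. As $k\le1$, these chains have total mass at most $\{\Lambda(D+1)\}^N/N!$. Each can be grouped into factors $r$ in $2^{N-1}$ ways, so the expansion converges absolutely. The coefficient of $z_B(kz_B)^{N-1}$ is
\begin{equation}\label{binom}
\sum_{h=1}^N(-1)^{h-1}\binom{N-1}{h-1}=I(N=1),
\end{equation}
which proves \eqref{inv}.

For \eqref{void}, a user who is inactive at $u$ has no event in $(u,v]$ exactly when no candidate starts there. This contributes $\pi(u)e^{-\Lambda(u,v)}$. Otherwise, an empty interval $(u,v]$ lies in a pause. If that pause begins in $(u-i-1,u-i]$, it is longer than $v-u+i$. By periodicity the expected number of such pauses is at most $\gamma(v-u+i)$.

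For \eqref{four}, classify runs by whether each of the two bounding gaps is inactive or a pause. By the Mecke formula, a candidate at $s$ is accepted after an inactive gap longer than $a$ with probability
\[
\pi(s-a)e^{-\Lambda(s-a,s)}=\pi(s)e^{-\Lambda a},
\]
for almost every $s$. Given acceptance, the events from $s$ onwards depend only on this candidate and later ones. Hence requiring an inactive left gap to exceed $a$ multiplies the intensity by $e^{-\Lambda a}$. Similarly, the candidates starting after the end of an accepted episode are independent of the preceding events. Requiring an inactive right gap to exceed $b$ thus multiplies the intensity by $e^{-\Lambda b}$. Finally, a run bounded by two inactive gaps is a chain of whole episodes. Such runs have intensity $\pi r_D$, each factor $k$ being the probability that no candidate starts in an intermediate gap of length at most $B$. Adding the four cases gives \eqref{four}.

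\subsection*{A.2. Proof of Theorem \ref{t1}}

(a) By \eqref{void} and the tail condition, as the integer $a$ tends to infinity,
\[
-a^{-1}\log V(-a,0)\to\Lambda,\qquad e^{\Lambda a}V(u-a,v)\to\pi(u)e^{-\Lambda(u,v)}\quad(u\le v).
\]
The observed law therefore determines $\pi$ and $\Lambda(\cdot,\cdot)$.

Fix $B=D$. A given gap is the left gap of at most $D+1$ runs whose right gap exceeds one, and likewise with left and right exchanged. Consequently
\[
e^{-\Lambda}\|F_a\|\le(D+1)\gamma(a),\quad \|H_{ab}\|\le(D+1)\gamma(a),\quad e^{-\Lambda}\|G_b\|\le(D+1)\gamma(b).
\]
In \eqref{four}, let first $a\to\infty$ and then $b\to\infty$. The limit in norm is $\pi r_D$. Hence $r_D$ is determined, and \eqref{inv} determines $z_B$ on $\{\ell\le D\}$, where it equals $z$. Since $D$ is arbitrary, $z$ is determined.

(b) Since $\int k_\infty(t,s)\lambda(s)\dd s=1$, the two models have the same hazard. The bound used for \eqref{norm} also holds for $k_\infty$. It shows that $z^{(2)}(\ell)<\infty$ and that the pause tail of $z^{(2)}$ is at most a constant times $\gamma(x)+e^{-\Lambda x}$. The smallest size with positive mass doubles, so $z^{(2)}\ne z$.

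Started inactive at time $-u$, the two models generate events with the same law. Each agrees with its own steady-state version after the first clear time following $-u$. Letting $u\to\infty$ shows that the steady-state laws coincide.

\subsection*{A.3. Auxiliary lemmas}

Below, $z\in\mathcal C$, and $c,C$ denote positive constants depending only on $\mathcal C$. We have $\pi\ge c$, and
\[
\gamma(x)\le z\big(\ell I(\ell>x)\big)/x\le Ce^{-\rho x},\qquad x\ge1.
\]
Say that a candidate \textit{covers} an interval if $[s(\omega),t(\omega)]$ contains it. The expected number of candidates covering a given interval of length $x$ is at most
\begin{equation}\label{cover}
\sum_{i\ge0}z\big(I(\ell\ge x+i)\big)\le Ce^{-\rho x}.
\end{equation}

\begin{lemma}\label{mix}
The first clear integer $\tau\ge0$ satisfies $P(\tau>x)\le Ce^{-cx}$. The joint law of the events in $(-\infty,u]$ and those in $[u+x,\infty)$ is within $Ce^{-cx}$, in total variation, of the product of its marginals.
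\end{lemma}

\noindent\textit{Proof.} For an integer $d$, let $R_d$ be the maximum of zero and $\lceil t(\omega)\rceil-d$ over candidates with $s(\omega)\le d$. Then $d$ is clear exactly when $R_d=0$. We have $P(R_0=0)\ge c$ and, by \eqref{cover}, $P(R_0>x)\le Ce^{-\rho x}$. For a small $c'>0$, therefore, $\kappa=E\{e^{c'R_0}I(R_0>0)\}$ is bounded away from one.

Put $d_0=0$ and $d_{i+1}=d_i+R_{d_i}$, until a clear integer is reached. All candidates started by $d_i$ have ended by $d_{i+1}$. Given those candidates, $R_{d_{i+1}}$ depends only on the new ones and is stochastically at most $R_0$. Summing over the number of steps gives $Ee^{c'\tau}\le\sum_{i\ge0}\kappa^i\le C$.

After $\tau$, the process agrees with the process started inactive at zero, which is independent of the events up to zero. The second claim follows by periodicity, after rounding $u$ up. \hfill$\square$

\medskip
We use the following covariance bound, of the type given by Viennet (1997). Let $(\xi_d)$ be stationary with marginal $P_0$, and let $P_{0j}$ be the law of $(\xi_0,\xi_j)$. Let $\nu_j$ be the average of the two marginals of $|P_{0j}-P_0\otimes P_0|$, and put $\nu=\sum_{j\in\mathbb Z}\nu_j$. Then $\nu_j\le2P_0$. The inequality $2|\langle x,y\rangle|\le\|x\|^2+\|y\|^2$ gives, for bounded Hilbert-valued $\phi$,
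\begin{equation}\label{cov}
E\Big\|\frac1N\sum_{d=1}^N\{\phi(\xi_d)-E\phi(\xi_d)\}\Big\|^2\le\frac1N\int\|\phi\|^2\dd\nu.
\end{equation}

\begin{lemma}\label{bias}
For $a,b\ge1$,
\[
\|\pi r_D\|\le CD,\quad\|F_a\|\le CDe^{-\rho a},\quad\|G_b\|\le CDe^{-\rho b},\quad\|H_{ab}\|\le CDe^{-\rho(a+b)}.
\]
\end{lemma}

\noindent\textit{Proof.} For each $j\in\{0,\ldots,D\}$, at most one run counted by $J_{ab}$ starts in $[0,1)$ and ends in $[j,j+1)$. Its bounding gaps contain $[1-a,0)$ and $[j+1,j+b)$. If a gap is inactive, no candidate starts in the corresponding interval. If it is a pause, some candidate covers that interval. When an interval is empty we drop its condition, which affects only $C$.

Candidates with disjoint sets of starting times are independent. By \eqref{cover}, the three cases with at least one inactive gap thus have probabilities at most
\[
Ce^{-\Lambda a-\Lambda b},\qquad Ce^{-\rho a-\Lambda b},\qquad Ce^{-\Lambda a-\rho b}.
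\]
If both gaps are pauses, either one candidate covers both intervals or two distinct candidates cover one each. The expected number of such candidates or pairs is at most $Ce^{-\rho(a+b)}$. Sum over $j$ and compare each case with its term in \eqref{four}. \hfill$\square$

\medskip
The next lemma gives the second cancellation. Let $g$ be periodic, with $\|g\|\le1$ and $g=0$ on $\{\ell>D\}$. In the polynomial
\[
\sum_{h=1}^m(-1)^{h-1}\big[(r_D+\Delta)\{k(r_D+\Delta)\}^{h-1}\big](g),
\]
collect the terms with exactly $j$ factors $\Delta$, and label these factors $\Delta_1,\ldots,\Delta_j$ from left to right. This defines a $j$-linear form $A_j(\Delta_1,\ldots,\Delta_j)$.

\begin{lemma}\label{cancel}
For $T\ge T_0$, we have $\|A_0-z_B(g)\|\le1/T$. For $1\le j\le m$, the form $A_j$ is the integral against $\Delta_1\otimes\cdots\otimes\Delta_j$, over patterns starting in $[0,1)$, of a function bounded by $C^j$.
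\end{lemma}

\noindent\textit{Proof.} By multilinearity, it suffices to take each $\Delta_i$ to be the sum of unit masses at the integer shifts of one pattern. For $j\ge1$,
\[
A_j=\sum(-1)^{j-1+n_0+\cdots+n_j}\big[(rk)^{n_0}\Delta_1k(rk)^{n_1}\Delta_2\cdots k(rk)^{n_{j-1}}\Delta_j(kr)^{n_j}\big](g),
\]
where $n_i\ge0$ and $n_0+\cdots+n_j\le m-j$.

We first bound the effect of dropping the restriction on $n_0+\cdots+n_j$. Expand each $r$ into episodes, and consider the terms with $N$ episodes in total. All pieces start in $[0,D+1)$. The starting days of the $j$ inserted patterns are nondecreasing, which leaves at most $\binom{D+j}{j}\le2^{D+j}$ choices. Given these, the ordered starting times of the episodes determine their positions among the inserted patterns. The episodes contribute mass at most $\{\Lambda(D+1)\}^N/N!$, and can be grouped into factors $r$ in at most $2^N$ ways. The unrestricted sum is thus absolutely convergent. Every added term has $N>m-j$, so their total norm is at most
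\[
2^{D+j}\sum_{N>m-j}\frac{\{2\Lambda(D+1)\}^N}{N!}\le(2e)^j\,2^De^{2e\Lambda(D+1)-m}\le\frac{(2e)^j}{T}.
\]
The same bound with $j=0$, together with \eqref{inv}, proves the first claim.

In the unrestricted sum, apply \eqref{binom} to each $n_i$ separately. The result is
\[
(-1)^{j-1}\big[(1-z_Bk)\Delta_1k(1-z_Bk)\Delta_2\cdots k(1-z_Bk)\Delta_j(1-kz_B)\big](g),
\]
where $1$ denotes an omitted factor. This has $2^{j+1}$ terms, each a product of at most $2j+1$ measures. By \eqref{norm} and $\|z_B\|\le\Lambda$, its norm is at most $C^j$. \hfill$\square$

\subsection*{A.4. Proof of Theorem \ref{t2}}

We treat both parts together. In (a), put $L=D$ and $\eta=e^{-(\rho-\Lambda)B}$. In (b), put $L=1$ and $\eta=0$, and allow constants to depend on $B$. Let $\delta=\eta+(Tp)^{-1/2}$. We may assume $p\ge1/T$, since otherwise (a) is trivial.

The estimator uses $m+1$ windows separated by at least $n-4D$. By Lemma~\ref{mix}, replacing their joint law by the product law changes the risk by at most $1/T$. We make this replacement.

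\medskip\noindent
\textbf{Step 1: population bounds.} Let $S^+=\sum e^{\Lambda(a+b)}J_{ab}$, summed over the at most $2B$ pairs used in $S$. Then
\begin{equation}\label{pop}
\|S-\pi r_D\|\le CL^2\eta,\qquad\|S^+\|\le CL^2,\qquad S^+(B+1+\ell)\le CL^3.
\end{equation}
In (a), these follow from \eqref{four}, \eqref{tele} and Lemma~\ref{bias}. In (b), $S=\pi r_D$. The runs counted by $J_{BB}$ occupy disjoint intervals, and at most one starts on each day. By stationarity, $J_{BB}(1)\le1$ and $J_{BB}(\ell)\le1$, which gives the other two bounds.

\medskip\noindent
\textbf{Step 2: the preliminary estimates.} Take $-B\le u<v\le1$ with $v-u\ge B$. By \eqref{void}, $V(u,v)\le Cp$. Apply \eqref{cov} to the indicators that $(d+u,d+v]$ is empty. In (a), use $\nu_j\le2P_0$ for $|j|\le5D$; by Lemma~\ref{mix}, the remaining $\nu_j$ have total mass at most $Ce^{-cD}\le p$. In (b), Lemma~\ref{mix} shows that $\nu$ has total mass at most $C$. In both cases $\mathrm{Var}\,\hat V(u,v)\le CLp/T$. With \eqref{void}, this gives
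\begin{equation}\label{ratio}
E\Big|\frac{\hat V(u,v)}{\pi(u)e^{-\Lambda(u,v)}}-1\Big|^2\le CL\delta^2.
\end{equation}

Let $\mathcal G$ be the event that these ratios for $(-B,0)$ and $(-B,1)$ are within $1/(4D)$ of one. Then $P(\mathcal G^c)\le CD^{3/2}\delta$ in (a), and $P(\mathcal G^c)\le CD^2/T$ in (b). On $\mathcal G$ we have $|\hat\Lambda-\Lambda|\le1/D$. Moreover, every $\hat V(u,v)$ above is at least $\hat V(-B,1)\ge cp$, so $\hat\pi\ge c$. Define
\[
\chi(\omega)=\exp\{\hat\Lambda(s(\omega),t(\omega))-\Lambda(s(\omega),t(\omega))\}.
\]
Since $\hat\Lambda(0,\cdot)$ is nondecreasing, $\chi$ and $1/\chi$ are at most $C$ on $\{\ell\le D\}$ when $\mathcal G$ holds. The logarithm is Lipschitz on $[c,\infty)$, so \eqref{ratio} yields, for each fixed $\omega$ with $\ell\le D$ and each fixed $s$,
\begin{equation}\label{pilot}
\begin{gathered}
E(|\hat\Lambda-\Lambda|;\mathcal G)\le CL^{1/2}\delta,\qquad
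E(|\chi(\omega)-1|;\mathcal G)\le C(1+\ell)L^{1/2}\delta,\\
E(|\hat\pi(s)-\pi(s)|;\mathcal G)\le C(1+B)L^{1/2}\delta.
\end{gathered}
\end{equation}

For a chain $\omega=\omega_1\cup\cdots\cup\omega_h$, the product of the factors $\hat k$ equals the product of the factors $k$ times $\chi(\omega)^{-1}\prod_i\chi(\omega_i)$. Hence \eqref{est} is unchanged if we replace $\hat k$ by $k$, $\hat r_i$ by $\chi\hat r_i$, and $f_D$ by $g=f_D/\chi$.

Put $\Delta_i=\chi\hat r_i-r_D$. Given the block $I_0$, these measures are independent with a common mean $\bar\Delta$. By \eqref{pop} and \eqref{pilot},
\begin{equation}\label{mean}
E(\|\bar\Delta\|;\mathcal G)\le CL^{1/2}\delta\,S^+(B+1+\ell)+C\|S-\pi r_D\|\le CL^{7/2}\delta.
\end{equation}
Also, $\|g\|\le C$ on $\mathcal G$, and
\begin{equation}\label{target}
E(\|z_B(g)-z(f)\|;\mathcal G)\le\gamma(B)+Me^{-\rho D}+CL^{1/2}\delta\,z(1+\ell)\le CL^{1/2}\delta.
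\end{equation}

\medskip\noindent
\textbf{Step 3: fluctuations of one block.} Condition on the block $I_0$, with $\mathcal G$ holding. Let $\xi_d$ list the runs that start on day $d$ and qualify for some pair $(a,b)$ used in $S$. The runs are shifted by $-d$ and recorded with the pairs for which they qualify. The list contains at most $CL$ runs, and each has weight at most $CL/(np)$ in absolute value in $\chi\hat r_i$. We claim that the measure $\nu$ for this sequence satisfies
\begin{equation}\label{numass}
\nu(\text{nonempty lists})\le CL^3p.
\end{equation}

In (a), a list is nonempty with probability at most $p\|S^+\|\le CD^2p$, and it depends on a window of length at most $3D+1$. Splitting at $|j|=5D$ as in Step 2 proves the claim. In (b), the list contains at most one run, and $\xi_j$ depends on the events in $[j-B,\infty)$. Delete the run in $\xi_0$ if it ends after $j/2-B$. The result depends only on the events up to $j/2$. Lemma~\ref{mix} therefore bounds the mass of $\nu_j$, for $j>0$, by
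\[
Ce^{-cj}+CJ_{BB}\big(I(\ell>j/2-B-1)\big).
\]
The sum over $j$ is bounded because $J_{BB}(1+\ell)\le2$. This proves \eqref{numass}.

Let $X_i=\Delta_i-\bar\Delta$. Apply \eqref{cov}, and then the Cauchy--Schwarz inequality within each list. We obtain a measure $\mu$ on patterns starting in $[0,1)$ such that, for every bounded Hilbert-valued $\phi$,
\begin{equation}\label{dom}
E\|X_i(\phi)\|^2\le\mu(\|\phi\|^2),\qquad \sigma^2:=\mu(1)\le\frac{C}{n}\,L^2\,\frac{L^2}{p^2}\,L^3p\le\frac{CmL^7}{Tp}.
\end{equation}
For distinct indices, we may apply \eqref{dom} to one factor at a time while conditioning on the others. For a bounded function $\phi$ of $l$ patterns, this gives
\begin{equation}\label{tensor}
E\|(X_{i_1}\otimes\cdots\otimes X_{i_l})(\phi)\|^2\le\mu^{\otimes l}(\|\phi\|^2)\le\sigma^{2l}\sup\|\phi\|^2.
\end{equation}

\medskip\noindent
\textbf{Step 4: summing the series.} In a uniform tuple of $h$ distinct indices, the entries at any $j$ fixed positions form a uniform tuple of $j$ distinct indices, whatever $h$ is. Substituting $\chi\hat r_i=r_D+\Delta_i$ therefore gives the exact identity
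\[
\hat z_B(f)=A_0+\sum_{j=1}^m\mathop{\rm Avg}_{i_1,\ldots,i_j}A_j(\Delta_{i_1},\ldots,\Delta_{i_j}),
\]
with $A_j$ as in Lemma~\ref{cancel} for the present $g$.

Write $\Delta_i=\bar\Delta+X_i$. By Lemma~\ref{cancel} and \eqref{tensor}, the $j$th term has conditional $L^2$ norm at most $\{C_1(\|\bar\Delta\|+\sigma)\}^j$, for a constant $C_1$. The first term is an average of $m$ independent variables, so its norm is at most $C_1(\|\bar\Delta\|+\sigma/\sqrt m)$. If $C_1(\|\bar\Delta\|+\sigma)\le1/2$, summation yields
\[
E\big\{\mathsf d(\hat z_B(f),z_B(g))\mid I_0\big\}\le C\Big\{\frac1T+\|\bar\Delta\|+\frac{\sigma}{\sqrt m}+\min(1,\sigma^2)\Big\}.
\]
Otherwise the same inequality holds because $\mathsf d\le1$.

Now combine this with \eqref{mean}, \eqref{target} and the bounds on $P(\mathcal G^c)$. In (a), $L^{7/2}\le C(\log T)^7$ and $\min(1,\sigma^2)\le\sigma\le C(\log T)^{17/2}\delta$, so the risk is at most $C(\log T)^9\delta$. In (b), $\delta\le CT^{-1/2}$ and $\sigma^2\le Cm/T$, so the risk is at most $CT^{-1/2}$.

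\subsection*{A.5. Proof of Theorem \ref{t3}}

Let $B_*=\lceil\log T/(2\rho-\Lambda)\rceil$, which is at most $D$ for large $T$, and put $w_B=(e^{\Lambda B}/T)^{1/2}$. For $B\ge B_*$ we have $e^{-(\rho-\Lambda)B}\le w_B$. Also $E\hat V(-B,0)\le Ce^{-\Lambda B}$. By Theorem~\ref{t2}(a), Markov's inequality and a union bound, with probability at least $1-C/\log T$,
\[
\mathsf d(\hat z_B(f),z(f))\le(\log T)^{12}w_B,\qquad\hat V(-B,0)\le(\log T)^4e^{-\Lambda B}
\]
for all $B_*\le B\le D$. The variance bound in Step 2 above also gives $\hat V(-B_*,0)\ge ce^{-\Lambda B_*}$, except with probability at most $CDw_{B_*}^2=o(1)$.

On these events, the threshold for each $B'>B_*$ is at least $(\log T)^{13}w_{B'}$. Since $w_B$ increases with $B$, the value $B_*$ passes every comparison, and so $\hat B\le B_*$. The comparison of $\hat B$ with $B_*$ then gives
\[
\mathsf d(\hat z_{\hat B}(f),z(f))\le C(\log T)^{15}w_{B_*}\le C(\log T)^{15}T^{-(\rho-\Lambda)/(2\rho-\Lambda)}.
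\]
The right side is eventually below one, so $\mathsf d$ may be replaced by the norm.

\subsection*{A.6. Proof of Theorem \ref{t4}}

Constants here may depend on $z$. Let $B=\lceil\log T/(2\rho-\Lambda)\rceil$ and $\varepsilon=c_0e^{-(\rho-\Lambda)B}$, with $c_0>0$ small. Define
\[
z_T=(1-\varepsilon)\sum_{N\ge1}\Big(\frac{\varepsilon}{1-p}\Big)^{N-1}z(kz)^{N-1}.
\]
Since $\int k(t,s)\lambda(s)\dd s=1-p$ for every $t$, this model has hazard $\lambda$. Its episodes are built from episodes of $z$. After each of them, with probability $\varepsilon$, we append an inactive gap conditioned to be at most $B$ and a further episode of $z$.

We have $\sum_dk(t,s+d)e^{\rho(s+d-t)}\le Ce^{(\rho-\Lambda)B}$. Therefore
\[
z_T(e^{\rho\ell})\le z(e^{\rho\ell})\sum_{N\ge1}(Cc_0)^{N-1}\le M
\]
for small $c_0$, and $z_T\in\mathcal C$. Further, $\|z(kz)^{N-1}\|=\Lambda(1-p)^{N-1}$ and $\|zkz-z^{(2)}\|=\Lambda p\to0$. Hence, in norm,
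\[
z_T-z=\varepsilon\{z^{(2)}-z+o(1)\}.
\]
It follows that $\|z_T(f)-z(f)\|\ge2cT^{-(\rho-\Lambda)/(2\rho-\Lambda)}$ for some $c>0$ and all large $T$.

It remains to compare the observed laws. Start both processes inactive at time $-T$. By Lemma~\ref{mix}, this changes their laws on $[0,T]$ by $o(1)$ in total variation. Reveal the underlying episodes of $z$ in both models. The models then differ only in the gaps between these episodes. A gap of length $x$ has likelihood ratio
\[
1-\varepsilon+\frac{\varepsilon}{1-p}I(x\le B),
\]
whose conditional second moment under $z$, given the past, is $1+\varepsilon^2p/(1-p)$. Since $\varepsilon^2p\le c_0^2/T$, the chi-squared divergence for the first $\lceil3\Lambda T\rceil$ episodes and gaps is at most $\exp(Cc_0^2)-1$.

Under $z$, the number of episodes starting in $[-T,T]$ is at most the number of candidates, which is Poisson with mean $2\Lambda T+O(1)$. The first $\lceil3\Lambda T\rceil$ episodes therefore determine the record with probability tending to one. For small $c_0$ and large $T$, the total variation distance between the two observed laws is thus at most $1/2$. The two error probabilities of any test sum to at least $1/2$. Applying this to the test that selects whichever of $z(f)$ and $z_T(f)$ is closer to $\tilde f$ proves the theorem.

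\end{document}
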